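\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{A note on the second-order sharp form of Talagrand's inequality for nonnegative functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be the supremum of $\sum_{i\le n}(\mu f-f(x_i))$ over a countable class of $[0,1]$-valued functions with $n\mu f^2\le\sigma^2$. For fixed $t>0$ and $\sigma\to\infty$ we find, up to $o(1/\sigma)$, the largest possible probability that $Z$ deviates from its median by $t\sigma$. It is $1-\Phi(t)+(1+t^2/6)\varphi(t)/\sigma$ for the lower tail and $1-\Phi(t)+(1-t^2/6)_+\varphi(t)/\sigma$ for the upper tail. The lower bounds come from explicit examples. The matching upper bounds hold for all classes and all sample sizes.
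\end{abstract}

\section{Introduction and the proof of the main inequality}

The subject of this note is Theorem 2 of Panchenko's paper \cite{Pa} on Talagrand's inequality \cite{Ta}, and we use its notation. Let $P=\mu^n$, let $\mathcal F$ be a countable class of measurable functions $f:\Omega\to[0,1]$, not all null, and let
\begin{equation}\label{Z}
Z(x)=\sup_{f\in\mathcal F}\sum_{i\le n}(\mu f-f(x_i)),\qquad n\sup_{f\in\mathcal F}\mu f^2\le\sigma^2 .
\end{equation}
If $M$ is a median of $Z$ and $t\le2\sigma$, that theorem bounds both $P(Z\ge M+t\sigma)$ and $P(Z\le M-t\sigma)$ by $2\exp(-t^2/4.48)$, whatever the size of the class. We ask what the best bounds of this kind are.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Theorem 2 below answers the question for fixed $t$ and $\sigma\to\infty$: the two optimal bounds are
$$
1-\Phi(t)+\frac{\varphi(t)}{\sigma}\Bigl(\Bigl(1-\frac{t^2}6\Bigr)_++o(1)\Bigr)
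\quad\mbox{and}\quad
1-\Phi(t)+\frac{\varphi(t)}{\sigma}\Bigl(1+\frac{t^2}6+o(1)\Bigr).
$$
In particular, the upper tail changes its behaviour at $t=\sqrt6$. The examples are given in Section 2. The harder part is to show that no class does worse, and this follows from a Gaussian isoperimetric inequality with a sharp correction term. Put
$$
\kappa=1+\frac{b^2-a^2}{6},\qquad \ell(f)=\frac{\mu f^3}{\mu f^2}\in(0,1],
$$
where null functions are ignored.

\begin{theorem}
Let $\gamma>0$ and let $\mathcal K$ be a compact subset of $\{(a,b):a<b\}$. There is $\sigma_0$, depending only on $\gamma$ and $\mathcal K$, with the following property. If (\ref{Z}) holds with $\sigma\ge\sigma_0$, if $(a,b)\in\mathcal K$, and if $P(Z\ge s)\ge\Phi(a)$, then
$$
P\bigl(Z>s-(b-a)\sigma\bigr)\ge\Phi(b)-\frac{\varphi(b)}{\sigma}\Bigl(\gamma+\sup_{f\in\mathcal F}\kappa\,\ell(f)\Bigr).
$$
\end{theorem}

\noindent{\it Remark.} The term $\kappa\ell(f)$ cannot be lowered for any $a<b$; see Section 2. The $1$ in $\kappa$ accounts for lattice effects and the rest for skewness, as in Esseen's asymptotic bound for a single sum \cite{Es}.

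\medskip
The proof has three parts. Lemma 1 shows that an almost extremal $Z$ is close to a single sum. Lemmas 2--4 expand around this sum and show that the nonlinear part can only help. Lemma 5 bounds the lattice effect.

\medskip\noindent{\bf Reductions.}
Since $a$ and $b$ may be perturbed, monotone convergence reduces the theorem to finite classes. Suppose that it fails along a sequence for which $\sigma\to\infty$ and $(a,b)$ converges. All limits refer to this sequence, and we pass to subsequences freely. Write
$$
\la u,v\ra=n\,\mu(uv),\quad \|u\|^2=\la u,u\ra,\quad \tilde u=u-\mu u,\quad S_u=\sum_{i\le n}\tilde u(x_i),\quad \chi=1/\varphi .
$$
Fix $0<\tau<\min(\gamma,1)/6$ and let $\eta=1/\sigma$. Put $W=a-\tau\eta+(s-Z)/\sigma$, divide all functions by $\sigma$, and rename $b-\tau\eta$ as $b$. Then, for some constants $c_f$,
\begin{gather}
W=\min_{f}\Bigl(c_f+\sum_i f(x_i)\Bigr),\qquad 0\le f\le\eta,\quad \|f\|\le1,\label{W}\\
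P(W\le a-\tau\eta)\ge\Phi(a),\qquad P(W<b)\le\Phi(b)+o(1).\label{hyp}
\end{gather}
We reach a contradiction if we find $f\in\mathcal F$ with $\|f\|\to1$ such that, eventually,
\begin{equation}\label{goal}
\chi(b)\bigl(P(W<b)-\Phi(b)\bigr)\ge-\kappa\,n\mu f^3-4\tau\eta .
\end{equation}

Let $z$ be one more independent sample point. For a symmetric statistic $Q$, let $Q^+$ be its value on $(x,z)$, and regard $DQ=Q^+-Q$ as a function of $z$. If $f_x$ attains the minimum in (\ref{W}), then $0\le DW\le f_x$. By symmetry,
\begin{equation}\label{ibp}
\E\,S_u^+Q^+=(1+1/n)\,\E\la\tilde u,DQ\ra .
\end{equation}
A bar denotes truncation to $[a,b]$, and $G$ is a standard normal variable. We put
$$
\delta=D\bar W\in[0,f_x],\qquad A=\{a<W<b\},\qquad B=\{W\le a\}.
$$
Constants $C$ depend only on the limits of $a,b$, unless subscripts indicate more. The symbols $O$ and $o$ may also depend on $\tau$ and on fixed test functions. Test functions tied to the endpoints vary with $a,b$, which is harmless because these converge.

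\begin{lemma}
We have $n\to\infty$, $P(B)\to\Phi(a)$ and $P(W<b)\to\Phi(b)$. There are functions $u$ with $\mu u=0$, $\|u\|=1$ and $\sup|u|\to0$ such that $\bar W-\bar S_u\to0$ in probability and $\E[\|\delta-u\|^2;A]\to0$.
\end{lemma}

\noindent{\it Proof.}
We adapt the martingale proof \cite{BM} of Bobkov's inequality \cite{Bo}. Let $I=\varphi\circ\Phi^{-1}$, so that $I''=-1/I$. Let $\psi$ have bounded derivatives and take values in $[\rho,1-\rho]$, where $\rho>0$. Write $\E_i$ for expectation given $x_1,\dots,x_i$, and put
$$
H_i=\E_i\psi(W),\quad j_i=\E_i|\psi'(W)|,\quad v_i=\E_{i-1}(H_i-H_{i-1})^2,\quad U_i^2=I(H_i)^2+\frac in j_i^2 .
$$
Let $W^i$ be (\ref{W}) with $x_i$ omitted, and let $f^i$ be its minimizer. Then
$$
|\psi(W)-\psi(W^i)|\le(|\psi'(W^i)|+O(\eta))f^i(x_i).
$$
Hence $H_i-H_{i-1}=O(\eta)$ and, by Minkowski's inequality, $nv_i\le j_{i-1}^2+O(\eta)$. Taylor's formula gives $(\E_{i-1}I(H_i))^2\ge I(H_{i-1})^2-v_i-O(\eta/n)$. By convexity of the Euclidean norm,
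$$
\E_{i-1}U_i-U_{i-1}\ge\frac{(j_{i-1}^2/n-v_i)_+}{2(1+\sup|\psi'|)}-O(\eta/n).
$$
Let $w$ be the variance of the linear term in the Hoeffding decomposition of $\psi(W)$. Then $\sum_{i\le l}\E v_i=\mathrm{Var}\,H_l\le wl/n+(l/n)^2$. Therefore, for $0\le l\le n$,
\begin{equation}\label{bob}
\E\sqrt{I(\psi(W))^2+\psi'(W)^2}\ge I(\E\psi(W))+\frac{(j_0^2-w)l/n-(l/n)^2}{2(1+\sup|\psi'|)}-O(\eta).
\end{equation}
By uniform approximation this also holds for $\psi(y)=\Phi((s-y)/\alpha)$, with $o(1)$ in place of $O(\eta)$. The left side is then $\sqrt{1+\alpha^2}\,j_0$.

Let $F$ be a limit distribution function of $W$ on $[-\infty,\infty]$, and let $F_\alpha(s)=\int\Phi((s-y)/\alpha)\,dF(y)$. Taking $l=0$ gives $\sqrt{1+\alpha^2}F_\alpha'\ge I(F_\alpha)$. Letting $\alpha\to0$, we see that $\Phi^{-1}(F(s))-s$ is nondecreasing. By (\ref{hyp}), $F=\Phi$ on $[a,b)$. This proves the first sentence of the lemma, since the oscillation of $W$ is at most $n\eta$.

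Fix $s\in(a,b)$. The difference $\sqrt{1+\alpha^2}F_\alpha'(s)-I(F_\alpha(s))$ vanishes when $F=\Phi$ everywhere, so here it is exponentially small as $\alpha\to0$. Taking $l\sim\alpha n$ in (\ref{bob}) gives $\liminf w\ge\varphi(s)^2-C\alpha$ for small $\alpha$. The summands of the linear term are $O(\eta)$. A diagonal argument thus gives centered $u$ with $\|u\|=1$, $\sup|u|\to0$ and $\liminf\E[S_u;W>s]\ge\varphi(s)$. Since $S_u$ is asymptotically normal,
$$
\E\bigl[|S_u-s|;\{W>s\}\triangle\{S_u>s\}\bigr]=\E(S_u-s)_+-\E[S_u-s;W>s]\to0 .
$$
The sums obtained for two values of $s$ are asymptotically jointly normal, and the corresponding half-spaces are asymptotically nested. So their correlation tends to $1$. One $u$ therefore serves for all $s$, and $\bar W-\bar S_u\to0$.

Finally, let $0\le\psi'\in C_c^\infty(a,b)$. By (\ref{ibp}),
$$
\lim\E\,\psi'(W)\la u,\delta\ra=\E\,G\psi(G)=\lim\E\,\psi'(W).
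$$
The last assertion follows because $\|\delta-u\|^2\le2-2\la u,\delta\ra$.
\qed

We now choose the sum more carefully. Define
$$
h(z)=\E[\chi(W)\delta\ind_A\,|\,z],\qquad g=h/\|h\|,\qquad S=S_g,\qquad L=n\mu g^3 .
$$
The following nonnegative quantities measure the distance from an extremal situation:
$$
e=1-\la g,\delta\ra\ge\tfrac12\|\delta-g\|^2,\quad \Delta=\E[\chi(W)e;A],\quad \beta=n(\mu g)^2,\quad p=P(B)-\Phi(a).
$$
Let $J$ be the interval between $\bar S$ and $\bar W$, and put
$$
T=\E\int_J|S-s|\,ds,\quad N_r=\E\int_J\ind\{|S-s|\ge r\}\,ds,\quad \eps^2=\eta+\beta+p+\Delta+T .
$$
By Lemma 1, $\|h\|\to b-a$, $\|g-u\|\to0$, $0\le g\le2\eta$ and $\eps\to0$. Moreover, $(S,\bar W,\ind_A)$ converges in law to $(G,\bar G,\ind\{a<G<b\})$. From $1=n\mu g^2\le2\eta\,n\mu g$ we get
$$
\mu g\le2\beta\eta,\qquad 1/n\le4\beta\eta^2 .
$$
In particular $\E(\delta+|\tilde g(z)|)\le2/\sqrt n=o(\eta)$. The $L^1$ Berry--Esseen theorem \cite{Go} gives, for Lipschitz $q$,
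\begin{equation}\label{BE}
|\E q(S)-\E q(G)|\le C\|q\|_{\rm Lip}(\eta+\beta).
\end{equation}

Centering $g$ produces the term $m=n\,\mu g\,\mu\delta$, as $\la\tilde g,\delta\ra=\la g,\delta\ra-m$. By the definition of $h$, we have $\E[\chi(W)m;A]=\|h\|\beta$. For events $E\subset A$ and $E'\subset B$,
\begin{equation}\label{rem}
\E[m;E]\le\beta P(E)+C\sqrt{\beta\Delta P(E)},\qquad \E[m;E']\le2\beta P(E')/\tau+\sqrt\beta\,p .
\end{equation}
The first bound follows from $m\le\beta+\sqrt\beta\|\delta-g\|$. For the second, if $W\le a-\tau\eta$ then $\delta\le f_x^2/(\tau\eta)$, so $m\le2\beta/\tau$. The rest of $B$ has probability at most $p$, and there $m\le\sqrt\beta$. In particular $\E m\le C_\tau(\beta+p)$.

Let $\omega=\min\{(W-a)_+/(\tau\eta),1\}$. Then $0\le D\omega\le\delta/(\tau\eta)$, and $\delta\le\eta D\omega$ on $B$. By (\ref{ibp}), $\E\la\tilde g,D\omega\ra\le2$. Hence
\begin{equation}\label{crude}
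\E[\la g,\delta\ra;B]\le\eta\,\E\la g+\mu g,D\omega\ra\le2\eta+2\,\E m/\tau=O(\eps^2).
\end{equation}

\begin{lemma}
Let $\Theta(y,w)$ and its derivatives up to order three be bounded on $\mathbb R\times[a,b]$. Then
\begin{multline}\label{stein}
\E(S\Theta-\Theta_y)(S,\bar W)=\E\bigl[\Theta_w(S,\bar W)(\la g,\delta\ra-m)\bigr]-\beta\,\E\Theta_y(G,\bar G)\\
+\frac L2\,\E\bigl(\Theta_{yy}+(2\Theta_{yw}+\Theta_{ww})\ind\{a<G<b\}\bigr)(G,\bar G)+o(\eps^2).
\end{multline}
\end{lemma}

\noindent{\it Proof.}
Apply (\ref{ibp}) to $Q=\Theta(S,\bar W)$. Replacing $S^+Q^+$ by $SQ$ costs $O(1/\sqrt n)=o(\eta)$. Expand $DQ$ to second order in $(\tilde g,\delta)$; the remainder contributes $O(\eta^2)$. We have $\|\tilde g\|^2=1-\beta$ and $\la\tilde g,\tilde g^2\ra=L+o(\eta)$. On $A$, both $\la\tilde g^2,\delta\ra$ and $\la\tilde g,\delta^2\ra$ equal $L+O(\eta\|\delta-g\|)+o(\eta)$. On $B$ they are $O(\eta(\la g,\delta\ra+m))$, which is negligible by (\ref{crude}). Elsewhere $\delta=0$.
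\qed

The next lemma is a Poincar\'e inequality in the directions orthogonal to $g$. Our choice of $g$ removes the lowest eigenvalue and so gains a factor $2$. The device is familiar from stability proofs for isoperimetric inequalities \cite{Fu,BBJ}.

\begin{lemma}
If $\psi'\in C_c^\infty(a,b)$ and $c>0$, then
$$
\E(\psi(W)-\psi(S))^2\le\E\,\psi'(W)^2e+o(\eps^2),\qquad P(|\psi(W)-\psi(S)|\ge c)=o(\eps^2).
$$
\end{lemma}

\noindent{\it Proof.}
Let $Y=Y_\psi=(\psi(W)-\psi(S))/\eps$. It is bounded in $L^2$, because $\E|J|^2\le2T$. Taylor's formula gives
\begin{equation}\label{DY}
DY=\eps^{-1}\psi'(W)(\delta-\tilde g)+Y_{\psi'}\,\tilde g+O\bigl(\eta(\delta+|\tilde g|)/\eps\bigr).
\end{equation}
So $\E\|DY\|^2=O(1)$ and $|DY|=O(\eta/\eps)\to0$. Also $\la\tilde g,DY\ra-Y_{\psi'}$ is bounded in $L^2$ and has $L^1$ norm $O(\eps)$. Hence
\begin{equation}\label{long}
\la\tilde g,DY\ra-Y_{\psi'}\to0\quad\mbox{in }L^{4/3}.
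\end{equation}

Put $v=1+|Y^+|$. Tensorization of entropy \cite[Chapter 4]{BLM} gives $\mathrm{Ent}(v^2)\le(n+1)\E\,\mathrm{Ent}_z(v^2)$. Since $|DY|\to0$ uniformly,
$$
\mathrm{Ent}_z(v^2)\le\frac{\mathrm{Var}_z(v^2)}{\mu v^2}\le C\mu(DY)^2 .
$$
Thus $\E v^2\log v=O(1)$, which proves the second assertion.

{\it Step 1: $\E Y_\psi\to0$.} Let $k(s)=-\chi(s)\int_s^\infty\psi'\varphi$, so that $k'-sk=\psi'$ and $k(b)=0$. Let $K'=k$. By (\ref{stein}) with $\Theta=K(w)$, and by (\ref{crude}),
$$
\E[SK(\bar W)-k(\bar W)]=-k(a)\Phi(a)+O(\eps^2).
$$
By (\ref{BE}), the same holds with $\bar S$ in place of $\bar W$. Hence $\E\int_{\bar S}^{\bar W}(Sk-k')\,ds=O(\eps^2)$. Replacing $S$ by $s$ in the integrand costs $O(T)$, and so $\E Y_\psi=O(\eps)$.

{\it Step 2: $\E Y_\psi S_u\to0$ whenever $u\perp1,g$ and $\|u\|+\sup|u|=O(1)$.} For continuous $k$ put
$$
\Lambda(k)=\eps^{-1}\E[k(W)\la u,\delta-g\ra;A].
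$$
By (\ref{ibp}) and (\ref{DY}), $\E Y_\psi S_u=\Lambda(\psi')+o(1)$. By the Cauchy--Schwarz inequality, $\limsup|\Lambda(k)|=O(\|k\|_{L^2[a,b]})$, with a constant independent of $k$. By the choice of $g$, $\Lambda(\chi)=0$.

Now let $k\in C_c^\infty(a,b)$, $K'=k$ and $K_1'=sk$. Apply (\ref{ibp}) to $Q=Y_KS_u$. We have $DQ=S_uDY_K+uY_K+uDY_K$, $\la\tilde g,u\ra=0$ and $\E S_u^4=O(1)$. So (\ref{long}) gives
$$
\E\,SY_KS_u=\E\,Y_kS_u+o(1).
$$
Moreover, $SY_K-Y_{K_1}=O(\eps^{-1}\int_J|S-s|\,ds)$. This integral has $L^1$ norm at most $\eps^2$ and bounded $L^4$ norm, so its $L^{4/3}$ norm is $O(\eps^{4/3})$. It follows that $\Lambda(sk-k')\to0$. The functions $sk-k'=-\chi\,(k\varphi)'$ are dense in the orthogonal complement of $\varphi$ in $L^2[a,b]$, and $\chi$ does not lie in this complement. This proves Step 2.

{\it Step 3.} Take an orthonormal basis of $L^2(\mu)$ that starts with $1$ and a multiple of $\tilde g$, and expand $Y^+$ in the product basis. Let $w_{k,j}$ be the sum of the squared coefficients of those products in which $k$ factors are the second basis vector and $j$ factors are later ones. Then $\sum(k+j)w_{k,j}\le2\E\|DY\|^2=O(1)$. By (\ref{DY}),
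$$
\sum j\,w_{k,j}=(1+1/n)\,\E\,\mathrm{dist}(DY,\mathrm{span}\{1,g\})^2\le2\eps^{-2}\E\,\psi'(W)^2e+o(1).
$$
So it is enough to show that $w_{k,0}\to0$ and $w_{k,1}\to0$ for each fixed $k$. For $u$ as in Step 2, let
$$
Q_k=\sum_{|I|=k}\prod_{i\in I}\tilde g(x_i),\qquad Q_{k,u}=\sum_{|I|=k}\sum_{j\notin I}u(x_j)\prod_{i\in I}\tilde g(x_i).
$$
These are bounded in $L^4$, since in the expansion of the fourth moment every index must occur at least twice. Also $\E Q_k^2\to1/k!$. By symmetry and (\ref{long}),
$$
\E\,Y_\psi^+Q_{k+1}^+=\frac{1+1/n}{k+1}\,\E\la\tilde g,DY_\psi\ra Q_k=\frac1{k+1}\,\E\,Y_{\psi'}^+Q_k^++o(1),
$$
and the same holds for $Q_{k,u}$. By induction from Steps 1 and 2, $\E Y^+Q_k^+\to0$ and $\E Y^+Q_{k,u}^+\to0$. The first limit gives $w_{k,0}\to0$. In the second, take for $u$ the projection of $z\mapsto\E[Q_kDY|z]$ orthogonally to $1$ and $g$. It satisfies the bounds of Step 2, and
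$$
w_{k,1}\,\E Q_k^2=(1+1/n)\|u\|^2=\E\,Y^+Q_{k,u}^+\to0 .
$$
\qed

For $0<r\le1$, let $\zeta_r$ be a smooth function with values in $[0,1]$ that equals $1$ on $[-r,r]$ and $0$ outside $[-2r,2r]$.

\begin{lemma}
For each fixed $r>0$ we have $N_r=o(\eps^2)$. Moreover,
$$
T_1:=\E\int_J\chi(s)|S-s|\ind\{|S-s|\le1\}\,ds\le\frac\Delta2+o(\eps^2),
$$
and eventually $\eps^2\le C_\tau(\eta+\beta+p+\Delta)$.
\end{lemma}

\noindent{\it Proof.}
Let $\zeta_-$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-r]$ and to $0$ on $[-r/2,\infty)$. Apply (\ref{stein}) to $\Theta=\int_a^w\zeta_-(y-s)\,ds$. The terms containing $G$ vanish, and we obtain
$$
\E\,\zeta_-(S-\bar W)\la g,\delta\ra+\E\int_J|S-s|\,\zeta_-(S-s)\,ds\le C_rN_{r/2}+\E m+o(\eps^2).
$$
The choice $\Theta=-\int_w^b\zeta_-(s-y)\,ds$ gives the mirror image of this inequality. Together they yield
\begin{multline}\label{far}
P(A,|W-S|\ge r)+\E\int_J|S-s|\ind\{|S-s|\ge r\}\,ds\\
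\le C_rN_{r/2}+C_\tau(\beta+p+\Delta)+o(\eps^2).
\end{multline}
The right side is $O(\eps^2)$, because $N_{r/2}\le2T/r$.

For small $\rho$, take $\psi'\in C_c^\infty(a,b)$ with $0\le\psi'\le\sqrt\chi$ and $\psi'=\sqrt\chi$ on $[a+\rho,b-\rho]$. Suppose that $|\psi(W)-\psi(S)|<\rho$ and that $J$ is a nondegenerate interval containing a point $s$ with $|S-s|\ge r$. Then $J$ lies within $2\rho$ of an endpoint, $A$ occurs, and $|W-S|\ge r$. Thus
$$
N_r\le(b-a)P(|\psi(W)-\psi(S)|\ge\rho)+2\rho\,P(A,|W-S|\ge r).
$$
By Lemma 3 and (\ref{far}), letting $\rho\to0$, we get $N_r=o(\eps^2)$.

Next we show that $T_1$ does not concentrate near the endpoints. Let
$$
\theta(y,s)=\chi(y)(y-s)\zeta_1(y-s),\qquad R(s)=\E[|\theta(S,s)|;s\in J].
$$
Note that $y\theta-\theta_y=\theta_s$ and $\theta(s,s)=0$. Given a smooth probability density $\pi$ on $[a,b]$, let $k(w)=\int_a^w(\pi(s)-(b-a)^{-1})\,ds$. Then $k(a)=k(b)=0$ and $\int|k'|\le2$. For $\Theta=\int_a^wk(s)\theta(y,s)\,ds$, the left side of (\ref{stein}) is
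$$
\E\,k(\bar W)\theta(S,\bar W)-\int k'(s)\,\E[\theta(S,s);W>s]\,ds .
$$
The right side differs from the first of these terms by at most $C\eps^2$ eventually, with $C$ independent of $\pi$. We also have
$$
\E[\theta(S,s);W>s]=\E[\theta(S,s);S>s]-R(s).
$$
By (\ref{BE}), the first term on the right is within $C\eps^2$ of $\int_0^\infty y\zeta_1(y)\,dy$, which does not depend on $s$. Hence $\int\pi R\le C\int R+C\eps^2\le C\eps^2$. Consequently, the points $s$ within $2\rho$ of the endpoints contribute at most $C\rho\eps^2$ to $T_1$.

The points with $|S-s|\ge\rho$ contribute at most $CN_\rho=o(\eps^2)$. At the remaining points,
$$
\chi(s)|S-s|\le(1+C\rho)\,\psi'(s)\,|\psi(s)-\psi(S)|,
$$
so they contribute at most $\frac12(1+C\rho)\E(\psi(W)-\psi(S))^2$. Lemma 3 and $\rho\to0$ give the bound for $T_1$. Adding (\ref{far}) with $r=1$, we get $T\le C_\tau(\beta+p+\Delta)+o(\eps^2)$, and the last assertion follows.
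\qed

It remains to bound the overshoot when one added point takes the sample out of $B$. So far we have used only $0\le\delta\le\eta$ and $\|\delta\|\le1$. Here we need the fact that $W$ is a minimum of sums.

\begin{lemma}
Let $\zeta=\zeta_r$, and let $K\ge4/(b-a)$ be fixed. Then
$$
\mathcal B:=\E[\zeta(S-a)\la g,\delta\ra;B]\le\varphi(a)(L+\tau\eta)+C\Bigl(\frac1K+\frac{r(K+1)}{\tau^2}\Bigr)\eps^2+o(\eps^2).
$$
\end{lemma}

\noindent{\it Proof.}
We use twice the following consequence of (\ref{rem}):
\begin{equation}\label{near}
\eta\,n\,\mu g\;\E[\mu(D\omega);\,|S-a|\le2r\mbox{ or }W>a]\le Cr\eps^2/\tau^2+o(\eps^2).
\end{equation}
Put $y=g+\tau\eta$. On $B$ we have $\delta\le yD\omega+(\delta-y)_+$.

{\it The first term.} Let $v=gy/\eta\le3g$. By (\ref{near}), replacing $v$ by $\tilde v$ in $\eta\,\E\,\zeta(S-a)\la v,D\omega\ra$ costs at most $Cr\eps^2/\tau^2+o(\eps^2)$. By (\ref{ibp}) and Taylor's formula,
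$$
\E\,\zeta(S-a)\la\tilde v,D\omega\ra=\E\,S_v^+\zeta(S^+-a)\omega^+-\E\,\zeta'(S-a)\la\tilde v\tilde g,\omega^+\ra+o(1).
$$
We may replace $\omega^+$ by $\omega$ in both terms, using $\E D\omega\to0$ in the first and (\ref{crude}) in the second. Now $\omega-\ind\{S>a\}\to0$ in probability, and $(S_v,S)$ is asymptotically normal. So the expression equals
$$
\la v,g\ra\,\E[G\zeta(G-a)-\zeta'(G-a);G>a]+o(1)=\varphi(a)\la v,g\ra+o(1).
$$
Finally, $\eta\la v,g\ra=L+\tau\eta$.

{\it The second term.} Let $\theta=K\eps^2$, and call $f$ bad if $\la f,g\ra<1-\theta$. If $f_x$ is not bad, then $\|f_x-g\|^2\le2\theta$. Since $g(\delta-y)_+\le2(f_x-g)^2/\tau$, such $x$ contribute at most $Cr\theta/\tau$. For the other $x$ we use $\delta\le\eta D\omega$. It is enough to prove
\begin{equation}\label{bad}
\eta\,\E[\zeta(S-a)\la g,D\omega\ra;\,B,\ f_x\mbox{ bad}]\le C\eta/K+Cr\eps^2/\tau^2+o(\eps^2).
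\end{equation}

Let $W_*\ge W$ be the minimum in (\ref{W}) over the bad functions. Put
$$
U=\theta^{-1}\bigl(\bar W-b+(1+\theta)(b-W_*)\bigr)_+,\qquad X=\chi(S)\zeta(S-\bar W).
$$
If $W\ge a$, then $0\le U\le b-\bar W$. If $x\in B$ and $f_x$ is bad, then $W_*^+\le a+\eta$, and therefore $U^+\ge(b-a)/2$. Apply (\ref{ibp}) to $Q=X\omega U$. Since $\eta\sqrt n\to\infty$,
$$
\E\,SQ+o(1)=\E\la\tilde g,\omega^+U^+DX\ra+\E\,X\la\tilde g,U^+D\omega\ra+\E\,X\omega\la\tilde g,DU\ra .
$$

In the first term on the right, $B$ contributes $o(1)$ by (\ref{crude}). The parts of $A$ where $W<a+\eta$ or $|W-S|\ge r$ have probability $o(1)$, and also contribute $o(1)$. On the rest of $A$ we have $\omega=\omega^+=1$, $DX=SX\tilde g+O(\eta(|\tilde g|+\delta))$ and $|DU|\le3/K$. So the first term is within $C/K+o(1)$ of $\E\,SQ$.

The third term is supported on $A$. There, by convexity,
$$
\theta^{-1}\ind\{U>0\}\bigl(\delta-(1+\theta)DW_*\bigr)\le DU\le\delta/\theta .
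$$
Since $\la g,DW_*\ra\le1-\theta$, we get $\la\tilde g,DU\ra\ge-(e+m)/\theta$. So the third term is at least $-C(\Delta+\beta)/\theta\ge-C/K$.

Hence the second term is at most $C/K+o(1)$. Multiply by $\eta$, replace $\tilde g$ by $g$ using (\ref{near}), and keep only the points of $B$ with bad $f_x$. This gives (\ref{bad}).
\qed

\noindent{\it Proof of Theorem 1.}
Let $\zeta=\zeta_r$, and define
$$
\Theta(y,w)=\int_a^w\chi(s)\zeta(y-s)\,ds,\qquad \Xi=y\Theta-\Theta_y-\chi(w),\qquad \Gamma(y)=\Xi(y,\bar y).
$$
The derivative $\Xi_w$ is bounded, and it equals $\chi(w)(y-w)$ for $|y-w|\le r$. By Lemma 4,
$$
\E(S\Theta-\Theta_y)(S,\bar W)\ge\E\chi(\bar W)+\E\Gamma(S)-\Delta/2-o(\eps^2).
$$
Put $\lambda_1=\E\Theta_y(G,\bar G)$ and $\lambda_2=\E\Theta_{yy}(G,\bar G)$. On the diagonal, $\Theta_{yw}=0$ and $\Theta_{ww}=\chi'$. By the first part of (\ref{rem}), $\E[\Theta_w(S,W)m;A]=(b-a)\beta+o(\eps^2)$. Therefore (\ref{stein}) shows that the left side above is at most
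$$
\E[\chi(W);A]-\Delta+\chi(a)\mathcal B-(b-a+\lambda_1)\beta+\Bigl(\frac{\lambda_2}2+\frac{b^2-a^2}4\Bigr)L+o(\eps^2).
$$

The function $\Gamma'$ is continuous, piecewise smooth and compactly supported, so its Fourier transform is $O(\xi^{-2})$. For $|\xi|\le c/\eta$ with $c$ small, the logarithm of the characteristic function of $S$ is
$$
-(1-\beta)\xi^2/2-i(L+o(\eta))\xi^3/6+O(\eta^2\xi^4).
$$
In the Fourier inversion formula for $\E\Gamma(S)-\E\Gamma(G)$, the remaining frequencies contribute $O(\int_{c/\eta}^\infty\xi^{-3}d\xi)=O(\eta^2)$. Hence
$$
\E\Gamma(S)=\E\Gamma(G)-\frac\beta2\,\E(G^2-1)\Gamma(G)+\frac L6\,\E(G^3-3G)\Gamma(G)+o(\eps^2).
$$
With $q(y)=\Theta(y,\bar y)$ we have $\Gamma=yq-q'-\chi(a)\ind\{y<a\}-\chi(b)\ind\{y>b\}$. Gaussian integration by parts then evaluates the three expectations as
$$
-\chi(a)\Phi(a)-\chi(b)(1-\Phi(b)),\qquad 2\lambda_1+b-a,\qquad 3\lambda_2+\frac{b^2-a^2}2 .
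$$
Also, $\E\chi(\bar W)-\E[\chi(W);A]=\chi(a)P(B)+\chi(b)P(W\ge b)$. Collecting terms, we see that $\lambda_1$ and $\lambda_2$ cancel, and
$$
\chi(b)\bigl(P(W<b)-\Phi(b)\bigr)\ge\chi(a)p+\frac\Delta2+\frac{b-a}2\beta-\chi(a)\mathcal B-\frac{b^2-a^2}6L-o(\eps^2).
$$

Insert Lemma 5, choosing first $K$ large and then $r$ small. Since $\eps^2\le C_\tau(\eta+\beta+p+\Delta)$, the error terms are absorbed by the three positive terms and by $\tau\eta$. So the right side is eventually at least $-\kappa L-3\tau\eta$.

Finally, as $\Delta\to0$, we can choose $x\in A$ with $e\to0$. For $f=f_x$ we have $\la f,g\ra\ge1-e$. Hence $\|f-g\|\to0$ and $n\mu f^3=L+o(\eta)$. This proves (\ref{goal}).
\qed

\section{The largest tails of the empirical process}

Let $\mathcal T^+(\sigma,t)$ and $\mathcal T^-(\sigma,t)$ be the suprema of $P(Z\ge M+t\sigma)$ and of $P(Z\le M-t\sigma)$, taken over all $n$, $\mu$ and $\mathcal F$ satisfying (\ref{Z}) and all medians $M$.

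\begin{theorem}
For each fixed $t>0$, as $\sigma\to\infty$,
\begin{align*}
\mathcal T^+(\sigma,t)&=1-\Phi(t)+\frac{\varphi(t)}\sigma\Bigl(\Bigl(1-\frac{t^2}6\Bigr)_++o(1)\Bigr),\\
\mathcal T^-(\sigma,t)&=1-\Phi(t)+\frac{\varphi(t)}\sigma\Bigl(1+\frac{t^2}6+o(1)\Bigr).
\end{align*}
Moreover, let $t>\sqrt6$, and suppose that $\mu f^3\ge\ell_0\,\mu f^2$ for all $f\in\mathcal F$, where $\ell_0>0$. Then $P(Z\ge M+t\sigma)\le1-\Phi(t)$ for all $\sigma\ge\sigma_0(t,\ell_0)$.
\end{theorem}

\noindent{\it Proof.}
We start with the examples. Fix $c\in\mathbb R$ and $\ell_1\in(0,1]$, and put
$$
k=\lceil t\sigma/\ell_1\rceil,\qquad \ell=t\sigma/k\le\ell_1,\qquad h=\ell/\sigma .
$$
For a Poisson variable $\xi_\lambda$ and an integer $m$, the lattice Edgeworth expansion \cite[XVI.4]{Fe} reads
$$
\Phi^{-1}(P(\xi_\lambda\le m))=y+\frac{1-y^2}{6\sqrt\lambda}+o(\lambda^{-1/2}),\qquad y=\frac{m+1/2-\lambda}{\sqrt\lambda},
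$$
uniformly for bounded $y$. The solutions $\lambda_m$ of $P(\xi_\lambda\le m)=\Phi(c)$ therefore satisfy $m=\lambda_m+c\sqrt{\lambda_m}+O(1)$, and have bounded gaps. Take the largest $\lambda_m<h^{-2}$, so that $\lambda_m^{-1/2}=h+O(h^3)$.

Let $\mathcal F=\{\ell\ind_E\}$, and let $N$ be the number of sample points in $E$. Choose $\mu(E)$ so that $P(N\le m)=\Phi(c)$. As $n\to\infty$ with $\sigma$ fixed, $n\mu(E)\to\lambda_m$. So for large $n$ condition (\ref{Z}) holds and, for $j=\pm(k-1)$,
\begin{equation}\label{ex}
\Phi^{-1}(P(N\le m+j))=c+jh-\frac h6\bigl((c+jh)^2-c^2\bigr)+o(1/\sigma).
\end{equation}
Here $Z=\ell(n\mu(E)-N)$ and $kh=t$. Taking $c=a$, $t=b-a$ and $j=k-1$ shows that the term $\kappa\ell(f)$ in Theorem 1 is attained.

Now let $c=0$, so that both $m$ and $m+1$ are medians of $N$. A slight change of $\mu(E)$ would make either one the only median. With the median $m$, (\ref{ex}) gives
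$$
P(Z\le M-t\sigma)=P(N\ge m+k)=\Phi\bigl(-t+h(1+t^2/6)+o(1/\sigma)\bigr).
$$
With the median $m+1$, it gives
$$
P(Z\ge M+t\sigma)=P(N\le m+1-k)=\Phi\bigl(-t+h(1-t^2/6)+o(1/\sigma)\bigr).
$$
The lower bounds follow by taking $\ell_1=1$, except for the upper tail with $t>\sqrt6$, where we let $\ell_1\to0$.

The upper bound for $\mathcal T^-$ is Theorem 1 with $s=M$, $a=0$ and $b=t$. For the other tail, let
$$
c_0=\sup_f\,(1-t^2/6)\ell(f),\qquad b=(c_0+2\gamma)/\sigma,\qquad a=b-t .
$$
If $P(Z\ge M+t\sigma)\ge\Phi(a)$ and $\sigma$ is large, Theorem 1 gives $P(Z>M)>1/2$, which is impossible. Hence
$$
P(Z\ge M+t\sigma)<\Phi\bigl(-t+(c_0+2\gamma)/\sigma\bigr).
$$
We always have $c_0\le(1-t^2/6)_+$. Under the last assumption of the theorem, $c_0\le(1-t^2/6)\ell_0<0$, and we choose $\gamma$ small enough that $c_0+2\gamma<0$.
\qed

\noindent{\it Remark.} The constants in \cite{Pa} have been improved before. Samson \cite{Sa} found optimal cost functions for inequalities of this type and deduced exponential bounds with sharp constants. Rio \cite{Ri} obtained binomial rate functions for classes of sets, and Klein and Rio \cite{KR} treated general bounded classes. These are exponential bounds around the mean, so they do not determine the probability of a deviation of $t\sigma$ from the median, even to first order. Martingale comparison inequalities \cite{Ma}, and Pinelis's bounds for a single sum of nonnegative variables \cite{Pi}, give tail estimates with an extra constant factor. To our knowledge, the term of order $1/\sigma$ was previously identified only for single sums, where it comes from the Edgeworth expansion. Theorem 2 shows that, to this order, taking a supremum over an arbitrary class costs nothing.

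Our results concern fixed $t$, and the proof gives no rate for the $o(1)$ terms. We have not proved that $\mathcal T^+(\sigma,t)$ equals $1-\Phi(t)$ exactly for $t>\sqrt6$ and large $\sigma$. The examples show that this is false for every $t<\sqrt6$.

\end{document}
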